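\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}

\begin{document}

\begin{frontmatter}

\title{The sharpness of error bounds for linear complementarity problems for $B$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how close a polynomial-time error bound for the linear
complementarity problem can be to the optimal one. For symmetric
$B$-matrices we give a bound that is always within a factor $47$,
whatever the order $n$ and however weak the diagonal dominance. For
general $B$-matrices it is within a factor $n+3$, and a growing factor
is unavoidable: $2^{(\log n)^{1-\varepsilon}}$ is impossible under the
Almost-Exponential Time Hypothesis, and $n^{1/6-\varepsilon}$ under the
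hypergraph Dense versus Random conjecture. If the $B$-matrix
inequalities are dropped in only two rows, no factor $2^{n^c}$ is
possible unless $\mathrm{P}=\mathrm{NP}$. This last result applies to
$SB$-, $B^S$-, $B$-Nekrasov and $MB$-matrices.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Given $M=[m_{ij}]\in R^{n\times n}$ and $q\in R^n$, the linear
complementarity problem LCP$(M,q)$ asks for $x\in R^n$ with
\[x\geq 0,\qquad Mx+q\geq 0,\qquad x^T(Mx+q)=0.\]
It models contact and free boundary problems, and for symmetric $M$ it
is the optimality system of a quadratic program over the nonnegative
orthant \cite{Co}.

Exactly one solution $x^*$ exists for every $q$ precisely when $M$ is a
$P$-matrix, that is, when its principal minors are all positive
\cite{Co}. For such $M$, Chen and Xiang \cite{CX} proved that
\begin{equation}\label{cx}
\|x-x^*\|_\infty\leq K(M)\|r(x)\|_\infty,\qquad
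K(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty ,
\end{equation}
where $r(x)=\min\{x,Mx+q\}$ componentwise and $D=\mathrm{diag}(d_i)$.
No smaller constant works for all $q$ and $x$ (Lemma \ref{basic}). The
task is therefore to estimate $K(M)$ from above, efficiently and
accurately.

Much of this work concerns the $B$-matrices of Pe\~na \cite{Pe}. Let
$N=\{1,\ldots,n\}$ with $n\geq2$, let $e=(1,\ldots,1)^T$, and write
\begin{equation}\label{dec}
M=B^++ue^T,\qquad u_i=\max\{0,m_{ij}\mid j\neq i\},\qquad B^+=[b_{ij}].
\end{equation}
Then $M$ is a $B$-matrix if every row $i\in N$ satisfies
\begin{equation}\label{bm}
\sum_{k\in N}m_{ik}>nu_i,\qquad\mbox{equivalently}\qquad (B^+e)_i>0 .
\end{equation}
The first estimate for this class is due to Garc\'{\i}a-Esnaola and Pe\~na.

\begin{thm}\emph{\cite[Theorem 2.2]{GP}}\label{old1}
If $M$ is a $B$-matrix and $\beta=\min_{i}(B^+e)_i$, then
\[K(M)\leq \frac{n-1}{\min\{\beta,1\}}.\]
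\end{thm}

This estimate deteriorates as $\beta\to0$. Li and Li \cite{LL}
addressed the difficulty, and Li, Gan and Yang refined their result as
follows.

\begin{thm}\emph{\cite{LGY}}\label{old2}
If $M$ is a $B$-matrix, then
\[K(M)\leq\sum_{i=1}^n\frac{n-1}{\min\{\bar\beta_i,1\}}
\prod_{j=1}^{i-1}\frac{b_{jj}}{\bar\beta_j},\]
where $\bar\beta_i=b_{ii}-l_i\sum_{j>i}|b_{ij}|$ and
$l_k=\max_{i\geq k}b_{ii}^{-1}\sum_{j\geq k,\,j\neq i}|b_{ij}|$.
\end{thm}

A further bound appears in \cite{GL}. Parallel results exist for the
wider classes of $SB$-matrices \cite{DLL}, $B^S$-matrices \cite{GP2},
$B$-Nekrasov matrices \cite{GP3,LDL} and $MB$-matrices \cite{CLWV}. In
this literature a new bound is compared with its predecessors, which
leaves open how far it is from $K(M)$. We call $U$ a
\emph{$\rho(n)$-sharp bound} on a class of $P$-matrices if $U$ is
computable in polynomial time and
\[K(M)\leq U(M)\leq\rho(n)K(M)\]
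for every rational matrix $M$ of order $n$ in the class. The bounds in
Theorems \ref{old1} and \ref{old2} are not $\rho(n)$-sharp for any
function $\rho$, even on symmetric $B$-matrices (Example \ref{ex}).

For unstructured matrices there are known obstacles. Recognizing
$P$-matrices is co-NP-complete \cite{Cox}. Zamani and Hlad\'{\i}k
\cite{ZH} proved that the analogue of $K(M)$ for absolute value
equations is NP-hard to compute in the $1$- and $\infty$-norms, and
conjectured the same for the $2$-norm. These results do not address the
classes above, in which the $P$-property is easy to certify.

We show here that three different things happen. Symmetric $B$-matrices
have a $47$-sharp bound (Theorem \ref{main}). General $B$-matrices have
an $(n+3)$-sharp bound, but under the hypotheses stated below the factor
must grow with $n$ (Theorem \ref{hardB}). The four wider classes have no
$2^{n^c}$-sharp bound for any $c$, unless $\mathrm P=\mathrm{NP}$
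(Theorem \ref{hardMB}). The last result also gives the conjecture of
\cite{ZH} in a stronger form.

\section{Main results}
We begin with notation. A matrix with nonpositive off-diagonal entries
and a nonnegative inverse is a nonsingular $M$-matrix. Its principal
submatrices are again nonsingular $M$-matrices and have positive
determinants \cite{BP}. The matrix $M$ is an $MB$-matrix if $B^+$ is a
nonsingular $M$-matrix; every $B$-matrix has this property. From now on
we write $B$ for $B^+$.

For $S\subseteq N$ let $\bar S=N\setminus S$. Subvectors and submatrices
are denoted by $z_S$ and $M_{ST}$, the $i$th unit vector by $e_i$, and
$z(S)=\sum_{j\in S}z_j$. For a vector $z$ we put $z^+=\max\{z,0\}$. For
a $P$-matrix $M$ define
\[\Lambda(M)=\max_{\emptyset\neq S\subseteq N}\|M_{SS}^{-1}\|_\infty .\]
Call $x$ \emph{admissible} if $|(Mx)_j|\leq1$ whenever $x_j\neq0$. Then
$\Lambda(M)$ is the largest value of $\|x\|_\infty$ over admissible $x$.

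The first two lemmas collect elementary facts. The reduction to vertices
in part (b) is known \cite{DG,ZH}.

\begin{lem}\label{basic}
Let $M$ be a $P$-matrix.

\emph{(a)} $K(M)$ is the least constant for which the inequality in
(\ref{cx}) holds for all $q$ and $x$.

\emph{(b)} $K(M)=\max\big\{1,\ \max_{S\neq\emptyset}
\big\|[\,M_{SS}^{-1},\ M_{SS}^{-1}M_{S\bar S}\,]\big\|_\infty\big\}$.

\emph{(c)} If $\|M\|_\infty\leq1$, then $\Lambda(M)\leq K(M)\leq2\Lambda(M)$.
\end{lem}

\begin{proof}
(a) Choose $D$, $s$ and $z$ with $(I-D+DM)z=s$, $\|s\|_\infty=1$ and
$\|z\|_\infty=K(M)$. Each $s_j$ lies between $z_j$ and $(Mz)_j$, so
$x^*=(s-z)^+$ and $w=(s-Mz)^+$ are complementary. Thus $x^*$ solves
LCP$(M,q)$ for $q=w-Mx^*$. For $x=x^*+z$ we get
$r(x)=\min\{\max\{s,z\},\max\{s,Mz\}\}=s$.

(b) When one $d_j$ runs through $[0,1]$, the Sherman--Morrison formula
shows that $(I-D+DM)^{-1}$ runs through the line segment joining its two
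end values. Hence the maximum is attained at the indicator vector of a
set $S$. The rows of the inverse indexed by $\bar S$ are then unit
vectors, and the others form $[M_{SS}^{-1},-M_{SS}^{-1}M_{S\bar S}]$.

(c) This follows from (b) and $\Lambda(M)\geq\|M^{-1}\|_\infty\geq1$.
\end{proof}

\begin{lem}\label{sm}
Let $M=B+ue^T$ be an $MB$-matrix, let $S\neq\emptyset$, and put
$a=B_{SS}^{-1}u_S\geq0$. Then $\det M_{SS}>0$ and
\[M_{SS}^{-1}u_S=\frac{a}{1+e^Ta},\qquad
e^TM_{SS}^{-1}=\frac{e^TB_{SS}^{-1}}{1+e^Ta}\geq0 .\]
If $u=e$, then every admissible $x$ satisfies
\begin{equation}\label{adm}
|e^Tx|\leq1,\qquad |(Bx)_j|\leq2\ \mbox{ whenever } x_j\neq0 .
\end{equation}
\end{lem}

\begin{proof}
The first assertions follow from $M_{SS}=B_{SS}(I+ae^T)$. If $u=e$, the
nonnegative row $e^TM_{SS}^{-1}$ has sum less than $1$. Taking for $S$
the support of $x$ gives $|e^Tx|\leq1$, and $Bx=Mx-(e^Tx)e$.
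\end{proof}

For $i\in S$, let $y=y^{S,i}$ be the row of $M_{SS}^{-1}$ indexed by
$i$, transposed and extended by zeros. By Lemma \ref{sm},
\begin{equation}\label{row}
(B^Ty)_S=(e_i-\theta e)_S,\qquad\mbox{where}\quad
\theta=u^Ty=\frac{a_i}{1+e^Ta}\in[0,1).
\end{equation}
For a $B$-matrix define
\begin{equation}\label{eta}
\theta_i=\min\{u^Tw\mid w\geq0,\ M^Tw\geq e_i\},\qquad
\eta=1+(n-2)\max_{i\in N}\theta_i .
\end{equation}
Computing $\eta$ takes $n$ linear programs. They stand in for
complementarity problems, in the spirit of \cite{Mang}.

\begin{lem}\label{off}
Let $M$ be a $B$-matrix. For every nonempty $S\subseteq N$,
\[\|M_{SS}^{-1}M_{S\bar S}\|_\infty\leq\eta\leq\min\{n-1,\ K(M)+2\}.\]
\end{lem}

\begin{proof}
Let $y$, $a$ and $\theta$ be as in (\ref{row}), and extend $a$ by zeros,
so that $Ba\leq u$. Every $w$ feasible in (\ref{eta}) satisfies
\[a_i\leq w^TMa=w^TBa+(u^Tw)(e^Ta)\leq(u^Tw)(1+e^Ta).\]
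Hence $\theta\leq\theta_i$. The matrix $B_{SS}^{-1}B_{S\bar S}$ is
nonpositive, and $Be>0$ shows that its $\infty$-norm is at most $1$.
Since
\[y_S^TM_{S\bar S}=(e_i-\theta e)_S^TB_{SS}^{-1}B_{S\bar S}+\theta e_{\bar S}^T,\]
the absolute values of the entries of this row sum to at most
$1-\theta+(n-1)\theta\leq\eta$.

Next let $w$ solve LCP$(M^T,-e_i)$, and let $S$ be its support. This $w$
is feasible in (\ref{eta}). From $w\neq0$ and $M_{SS}^Tw_S=(e_i)_S$ we
get $i\in S$ and $w=y^{S,i}$. So $\theta_i\leq u^Tw<1$, and
$\eta\leq n-1$. By Lemma \ref{basic}(b) and (\ref{bm}),
\[K(M)\geq w_S^TM_{S\bar S}\,e=w^TMe-1\geq nu^Tw-1\geq n\theta_i-1,\]
which gives $\eta\leq K(M)+2$.
\end{proof}

The next lemma is the key to removing the dimension. One may regard $-B$
as the generator of a killed Markov chain, and $\|M^{-1}\|_\infty$ as a
mixing time. Inequality (\ref{mix2}) below is a form of the principle
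that sets of large stationary measure are hit within the mixing time
\cite{Al,PS}. That principle is not enough here. The matrix $B$ is
usually nonsymmetric even when $M$ is symmetric, and the stationary
measure may be concentrated on a few indices. We overcome this by
truncating the positive and negative parts of $y^{S,i}$ at a common
level.

\begin{lem}\label{key}
If $M$ is a symmetric $B$-matrix, then $\Lambda(M)\leq44\|M^{-1}\|_\infty$.
\end{lem}

\begin{proof}
Put $\tau=\|M^{-1}\|_\infty=\|M^{-1}\|_1$ and $\pi=M^{-1}e$. By Lemma
\ref{sm} and symmetry, $0\leq\pi\leq\tau e$ and $u^T\pi<1$. Let
$\nu(X)=\pi(X)/\pi(N)$ for $X\subseteq N$.

\emph{Step 1: inequalities for an arbitrary vector $z\geq0$.} Put
$\sigma(z)=\|(B^Tz)^+\|_1$. Since $e^TB^Tz\geq0$, we have
$\|B^Tz\|_1\leq2\sigma(z)$. The identity $Mz=B^Tz+(u^Tz)e$ now gives
\begin{equation}\label{mix1}
\|z-(u^Tz)\pi\|_1\leq2\tau\sigma(z).
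\end{equation}
Take the inner product of $z-(u^Tz)\pi$ with $\mathbf 1_X-\nu(X)e$. This
vector is orthogonal to $\pi$ and has entries in $[-1,1]$, so
\begin{equation}\label{mix2}
|z(X)-\nu(X)z(N)|\leq2\tau\sigma(z)\qquad(X\subseteq N).
\end{equation}
The sign pattern of $B$ and $Be>0$ imply
\begin{equation}\label{sign}
(Bz)_k\leq0,\ (B^Tz)_k\leq0\ \mbox{ if } z_k=0;\qquad
(Bz)_k\geq0\ \mbox{ if } z_k=\|z\|_\infty .
\end{equation}
Symmetry of $M$ gives $B^Tz=Bz+z(N)u-(u^Tz)e$. Therefore
\begin{align}
-(B^Tz)_k&\geq u^Tz-u_kz(N)\qquad\mbox{if } z_k=0,\label{low}\\
-(B^Tz)_k&\leq u^Tz-u_kz(N)\qquad\mbox{if } z_k=\|z\|_\infty.\label{top}
\end{align}

\emph{Step 2: the two parts of a row.} Fix $y=y^{S,i}$, and let $\theta$
be as in (\ref{row}). Let $p=y^+$ and $p'=(-y)^+$, let $A$ be the
support of $p$, and put $\mu=p(N)$. Lemma \ref{sm} and symmetry give
$e^Ty\geq0$, so $\|y\|_1\leq2\mu$. It suffices to derive a contradiction
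from
\begin{equation}\label{big}
\mu\geq22\tau .
\end{equation}
As $M$ is a symmetric $P$-matrix, it is positive definite, and so
$i\in A$. By (\ref{row}) and (\ref{sign}),
\begin{equation}\label{sub}
B^Tp\leq e_i,\qquad B^Tp'\leq\theta e .
\end{equation}
In particular $\sigma(p)\leq1$. Define the sums of nonnegative terms
\[F=\sum_{k\notin A}-(B^Tp)_k,\qquad F'=\sum_{k\in A}-(B^Tp')_k .\]
Summing (\ref{row}) over $A$ gives $p^TBe=1-\theta|A|-F-F'$, whence
\begin{equation}\label{budget}
\theta|A|+F+F'\leq1 .
\end{equation}
For $k\in A$, (\ref{low}) yields
$u^Tp=\theta+u^Tp'\leq\theta-(B^Tp')_k+u_kp'(N)$. Multiply by $\pi_k$
and sum over $A$. Using $\pi\leq\tau e$, $u^T\pi<1$ and (\ref{budget}),
we obtain $(u^Tp)\pi(A)\leq\tau+p'(N)$. On the other hand,
$(u^Tp)\pi(A)\geq\mu-2\tau$ by (\ref{mix1}). Hence
\begin{equation}\label{neg}
p'(N)\geq\mu-3\tau>0 .
\end{equation}

\emph{Step 3: truncation.} Choose $\ell>0$ such that
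$f=\min\{p,\ell e\}$ has $f(N)=\mu/2$, and put
\[f'=\min\{p',\ell e\},\quad g=p-f,\quad g'=p'-f',\quad c=\frac{f(N)}{f'(N)}.\]
Let $E$ and $E'$ be the supports of $g$ and $g'$. Then
\begin{equation}\label{size}
\ell|E|\leq f(N)\leq\ell|A|,\qquad \ell|E'|\leq f'(N)\leq\ell|A|/c .
\end{equation}
Write $\bar u=u^Tf/f(N)$ and $\bar u'=u^Tf'/f'(N)$. By (\ref{low}) and
(\ref{sign}),
\begin{equation}\label{point}
\begin{aligned}
f(N)(\bar u-u_k)&\leq-(B^Tf)_k\leq-(B^Tp)_k &&(k\notin A),\\
f'(N)(\bar u'-u_k)&\leq-(B^Tf')_k\leq-(B^Tp')_k &&(k\in A).
\end{aligned}
\end{equation}
Multiplying the first line by $f'_k$ and the second by $f_k$, and
summing each, we get
\begin{equation}\label{cross}
\begin{aligned}
f(N)f'(N)(\bar u-\bar u')&\leq-f^TBf'\leq\ell F,\\
f(N)f'(N)(\bar u'-\bar u)&\leq-f'^TBf\leq\ell F'.
\end{aligned}
\end{equation}
For $k\in E$, inequalities (\ref{sub}) and (\ref{top}), followed by
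(\ref{point}) and (\ref{cross}), give
\[(B^Tg)_k\leq\delta_{ik}+f(N)(\bar u-u_k)
\leq\delta_{ik}+\frac{\ell F}{f'(N)}-c\,(B^Tp')_k .\]
In the same way, for $k\in E'$,
\[(B^Tg')_k\leq\theta+f'(N)(\bar u'-u_k)
\leq\theta+\frac{\ell F'}{f(N)}-\frac1c(B^Tp)_k .\]
Both right-hand sides are nonnegative, and all other entries of $B^Tg$
and $B^Tg'$ are nonpositive. Summing and using (\ref{budget}) and
(\ref{size}), we find
\begin{equation}\label{sig}
\sigma(g)\leq1+c,\qquad\sigma(g')\leq1/c .
\end{equation}

\emph{Step 4: the size of $E$.} By (\ref{sign}), $g^TBf\geq0$ and
$g'^TBf'\geq0$. So (\ref{sub}) and (\ref{size}) give
\[f^TBf\leq p^TBf\leq\ell,\qquad
f'^TBf'\leq p'^TBf'\leq\theta f'(N)\leq\ell\theta|A|/c .\]
The vector $z=f-cf'$ has $e^Tz=0$. By (\ref{cross}) and (\ref{budget}),
\[z^TMz=z^TBz\leq\ell+c\ell(\theta|A|+F+F')\leq\ell(1+c).\]
The least eigenvalue of $M$ is at least $1/\tau$, and
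$z^Tz\geq\ell^2|E|$. Hence
\begin{equation}\label{energy}
\ell|E|\leq\tau(1+c).
\end{equation}

\emph{Step 5: conclusion.} Apply (\ref{mix2}) with $X=A$ to $p$ and to
$g'$. By (\ref{sig}),
\[\nu(A)\mu\geq\mu-2\tau,\qquad
\nu(A)g'(N)\leq\frac{2\tau}{c}=\frac{4\tau f'(N)}{\mu}.\]
Thus $p'(N)=f'(N)+g'(N)\leq f'(N)(\mu+2\tau)/(\mu-2\tau)$. Together with
(\ref{neg}) and (\ref{big}), this gives
\[c=\frac{\mu}{2f'(N)}\leq\frac{\mu(\mu+2\tau)}{2(\mu-2\tau)(\mu-3\tau)}
\leq\frac{22\cdot24}{2\cdot20\cdot19}<0.7 .\]
Now apply (\ref{mix2}) with $X=\bar E$ to $g$ and to $p$. Since
$g(\bar E)=0$ and $g(N)=\mu/2$,
\[\nu(\bar E)\mu\leq4\tau(1+c),\qquad p(\bar E)\leq4\tau(1+c)+2\tau .\]
Finally, (\ref{energy}) yields
\[\mu=2f(N)=2\ell|E|+2p(\bar E)\leq(14+10c)\tau<21\tau,\]
contrary to (\ref{big}).
\end{proof}

We can now state the error bound.

\begin{thm}\label{main}
Let $M$ be a $B$-matrix and let $\eta$ be given by (\ref{eta}). Put
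$\gamma=\min\{1+\eta,44\}$ if $M$ is symmetric, and $\gamma=1+\eta$
otherwise. Then
\begin{equation}\label{bound}
K(M)\leq\eta+\gamma\|M^{-1}\|_\infty\leq(\gamma+3)K(M).
\end{equation}
This bound is $47$-sharp on symmetric $B$-matrices and $(n+3)$-sharp on
all $B$-matrices.
\end{thm}

\begin{proof}
For $y=y^{S,i}$, Lemma \ref{off} gives $\|M^Ty\|_1\leq1+\eta$, and so
$\|y\|_1\leq(1+\eta)\|M^{-1}\|_\infty$. With Lemma \ref{key}, this shows
$\Lambda(M)\leq\gamma\|M^{-1}\|_\infty$. Lemmas \ref{basic}(b) and
\ref{off} give $K(M)\leq\eta+\Lambda(M)$, which proves the first
inequality. The second follows from $\|M^{-1}\|_\infty\leq K(M)$ and
$\eta\leq K(M)+2\leq3K(M)$. Finally $\gamma\leq n$, and the bound
requires one matrix inversion and $n$ linear programs.
\end{proof}

\begin{rmk}
Inequality (\ref{sub}) also gives
$\mu\leq\|B^{-1}\|_\infty\leq1/\beta$. Hence every symmetric $B$-matrix
satisfies $K(M)\leq n-1+2/\beta$. The factor $n-1$ of Theorem \ref{old1}
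becomes an additive term.
\end{rmk}

We turn to the limits of such results. All our classes are closed under
multiplication by positive scalars. By Lemma \ref{basic}(c), a
$\rho(n)$-sharp bound $U$ therefore provides the polynomial-time
computable number $\hat U(M)=U(M/\|M\|_\infty)/\|M\|_\infty$, with
\begin{equation}\label{transfer}
\Lambda(M)\leq\hat U(M)\leq2\rho(n)\Lambda(M).
\end{equation}

Without symmetry, $\Lambda(M)$ can measure the density of small subsets
of a hypergraph. Let $H$ have a vertex set $V$ of size $m$ and a
nonempty list $\mathcal E$ of edges. Each edge consists of $t\geq2$
vertices, and edges may be repeated. Let $\mathcal E(Z)$ be the list of
edges contained in $Z$, and put
\[\Phi(H)=\max_{\emptyset\neq Z\subseteq V}
\min\left\{\frac m{|Z|},\frac{|\mathcal E(Z)|}{m}\right\}.\]

\begin{lem}\label{hyper}
From $H$ one can construct in polynomial time a $B$-matrix $M$ of order
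$1+m+|\mathcal E|$ such that
\[\tfrac12\Phi(H)\leq\Lambda(M)\leq8\max\{t,\Phi(H)\}+4 .\]
\end{lem}

\begin{proof}
Use one index $o$, one index for each $v\in V$, and one for each
$h\in\mathcal E$. Let $M=B+ee^T$, where
\begin{gather*}
(Bx)_o=\Big(1+\frac1m\Big)x_o-\frac1m\sum_{v\in V}x_v,\qquad
(Bx)_v=\Big(1+\frac1m\Big)x_v-x_o,\\
(Bx)_h=\Big(1+\frac1m\Big)x_h-\frac1t\sum_{v\in h}x_v .
\end{gather*}
Every row of $B$ has a zero off-diagonal entry, so this is the
decomposition (\ref{dec}). Since $Be=e/m$, $M$ is a $B$-matrix.

Let $Z$ attain $\Phi(H)$, and put $\lambda=\Phi(H)/2$. Set
$x_o=x_v=\lambda$ for $v\notin Z$, set
$x_h=-\lambda(1+m-|Z|)/|\mathcal E(Z)|$ for $h\in\mathcal E(Z)$, and let
all other entries be zero. Then $e^Tx=0$ and $|x_h|\leq1/2$. On the
support of $x$, the entries of $Mx=Bx$ are $\lambda(1+|Z|)/m$,
$\lambda/m$ and $(1+1/m)x_h$. They all lie in $[-1,1]$, so
$\Lambda(M)\geq\lambda$.

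Conversely, let $x$ be admissible. Changing its sign if necessary,
assume $\lambda:=x_o\geq0$. By (\ref{adm}),
\[-2\leq x_v\leq\lambda+2,\qquad-4\leq x_h\leq\lambda+4,\]
so $\|x\|_\infty\leq\lambda+4$. It remains to show that $\lambda\geq8t$
implies $\lambda\leq8\Phi(H)$.

Row $o$ gives $\sum_vx_v\geq m(\lambda-2)$, that is,
$\sum_v(\lambda+2-x_v)\leq4m$. Hence $Z=\{v\mid x_v\leq\lambda/2\}$ has
at most $8m/\lambda$ elements. If $h\not\subseteq Z$, then
$t^{-1}\sum_{v\in h}x_v\geq\lambda/(2t)-2\geq2$, and (\ref{adm}) forces
$x_h\geq0$. Consequently
\[1\geq e^Tx\geq\lambda+m(\lambda-2)-4|\mathcal E(Z)| .\]
Thus $|\mathcal E(Z)|\geq m\lambda/8$. In particular $Z\neq\emptyset$,
and $\Phi(H)\geq\lambda/8$.
\end{proof}

We use two hypotheses from complexity theory, both unproved. Logarithms
are to base $2$.

\smallskip
(H1) \emph{The Almost-Exponential Time Hypothesis} \cite{Manu}. For no
$\delta>0$ can 3SAT on $l$ variables be decided in time
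$O(2^{l^{1-\delta}})$.

(H2) \emph{A special case of the hypergraph Dense versus Random
conjecture} \cite{CDM}. Fix $t$ and $2<\alpha<t-1$, and let $m=k^2$.
Consider the random $t$-uniform hypergraph on $m$ vertices with edge
probability $m^{\alpha+1-t}$. No polynomial-time algorithm rejects it
with probability tending to $1$ while accepting every $t$-uniform
hypergraph on $m$ vertices in which some $k$ vertices contain at least
$k^3/t$ edges.

\begin{lem}\emph{\cite[Theorem 1]{Manu}}\label{dks}
Assume \emph{(H1)} and fix $\delta\in(0,1)$. Given a graph on $m_0$
vertices and an integer $k\leq m_0$, no polynomial-time algorithm
distinguishes the case that the graph has a $k$-clique from the case
that every $k$ vertices contain at most
$2^{-(\log m_0)^{1-\delta}}\binom k2$ edges.
\end{lem}

\begin{thm}\label{hardB}
Let $0<\varepsilon<1/6$.

\emph{(a)} Under \emph{(H1)}, $B$-matrices have no
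$2^{(\log n)^{1-\varepsilon}}$-sharp bound.

\emph{(b)} Under \emph{(H2)}, $B$-matrices have no
$n^{1/6-\varepsilon}$-sharp bound.
\end{thm}

\begin{proof}
(a) Take an instance of Lemma \ref{dks} with $\delta=\varepsilon/2$. We
may assume that $k\geq2$, that there is an edge, and that $m_0$ is
large. Put $G=2^{(\log m_0)^{1-\delta}/3}\leq m_0$. Form $H$ by adding
isolated vertices until there are $m=m_0^2$, and repeating every edge
$w=\lceil m^2/(k\binom k2)\rceil$ times. Then
$m^2/k\leq w\binom k2\leq2m^2/k$, and the matrix of Lemma \ref{hyper}
has order $n=O(m_0^6)$.

In the first case $\Phi(H)\geq m/k$, so $\Lambda(M)\geq m/(2k)$. In the
second case, averaging over $k$-subsets shows that a set $Z$ with
$|Z|\leq Gk$ contains at most $G^{-3}(Gk)^2/2\leq2G^{-1}\binom k2$ edges
of the graph. Thus $|\mathcal E(Z)|/m\leq4m/(Gk)$ for these sets, while
larger sets have $m/|Z|\leq m/(Gk)$. It follows that
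$\Lambda(M)\leq36m/(Gk)$.

The two cases differ by a factor $G/72$, which exceeds
$2\cdot2^{(\log n)^{1-\varepsilon}}$ for large $m_0$. So
(\ref{transfer}) would distinguish them.

(b) Fix $\delta\in(0,1/2)$ with
$1/2-\delta>(3+\delta)(1/6-\varepsilon)$. Take $\alpha=2+\delta$ and
$t\geq4/\delta$. With probability tending to $1$, the random hypergraph
has between $1$ and $m^{3+\delta}$ edges. We may therefore reject inputs
without edges, accept inputs with more than $m^{3+\delta}$ edges, and
assume $n=O(m^{3+\delta})$.

In the dense case $\Phi(H)\geq k/t$, so $\Lambda(M)\geq m^{1/2}/(2t)$.
In the random case, a fixed set of at most $m^{1-\delta}$ vertices
contains on average at most $m^{3+\delta-\delta t}\leq1$ edges. It
contains $m$ or more edges with probability at most $1/m!$. There are at
most $2^m$ such sets, so with probability tending to $1$ we have
$\Phi(H)\leq m^\delta$ and $\Lambda(M)=O(m^\delta)$. By the choice of
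$\delta$, (\ref{transfer}) would distinguish the two cases.
\end{proof}

We now consider the wider classes. A matrix is an $SB$-matrix or
$B^S$-matrix \cite{DLL,GP2} when $B$ has positive diagonal and is
$S$-strictly diagonally dominant for a nonempty proper subset $S$. With
$R_i^T=\sum_{j\in T,\,j\neq i}|b_{ij}|$, this means
\[b_{ii}>R_i^S,\qquad(b_{ii}-R_i^S)(b_{jj}-R_j^{\bar S})>R_i^{\bar S}R_j^S
\qquad(i\in S,\ j\in\bar S).\]
It is a $B$-Nekrasov matrix \cite{GP3} when $b_{ii}>h_i$ for all $i$,
where $h_i=\sum_{j<i}|b_{ij}|h_j/b_{jj}+\sum_{j>i}|b_{ij}|$.

Let $\mathcal T$ be the class of matrices $M$ of order $n\geq3$ such
that $B$ is lower triangular with positive diagonal, $b_{n,n-1}=0$, and
(\ref{bm}) holds for all $i\leq n-2$. Such a matrix is an $MB$-matrix.
It is a $B$-Nekrasov matrix because all $h_i$ vanish. It is an $SB$- and
$B^S$-matrix for $S=\{1,\ldots,n-2\}$, because $R_i^{\bar S}=0$ for all
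$i$. For this class no hypothesis beyond $\mathrm P\neq\mathrm{NP}$ is
needed.

\begin{thm}\label{hardMB}
Let $c$ be a positive integer. Unless $\mathrm P=\mathrm{NP}$, the class
$\mathcal T$ has no $2^{n^c}$-sharp bound. The same is therefore true of
$SB$-matrices, $B^S$-matrices, $B$-Nekrasov matrices and $MB$-matrices.
\end{thm}

\begin{proof}
We reduce from 3SAT. Encoding literals as choices along a path, with
forbidden pairs, goes back to \cite{GMO}. Here the rank-one term will
force two paths to carry opposite signs.

Take a formula with $l$ variables and $m$ clauses. The \emph{variable
chain} has the indices $v_0,\ldots,v_l$ and one index for each of the
$2l$ literals. Both literals of the $k$th variable have the parent
$v_{k-1}$, and they are the parents of $v_k$. The \emph{clause chain}
has the indices $w_0,\ldots,w_m$ and one index $(j,\xi)$ for each
literal $\xi$ of the $j$th clause. The parents of $(j,\xi)$ are
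$w_{j-1}$ and the opposite literal $\bar\xi$. The parents of $w_j$ are
the indices $(j,\xi)$.

Call the indices of these chains other than $v_0,w_0$ \emph{inner}, and
add two last indices $v^*,w^*$. Let $n$ be the total number of indices,
and put $R=2^{n^c+4n}$. Define $M=B+ee^T$ by
\begin{gather*}
(Bx)_k=4x_k-\sum_{j\text{ a parent of }k}x_j\qquad(k\text{ inner}),\\
(Bx)_{v_0}=R^{-2}x_{v_0},\qquad(Bx)_{w_0}=R^{-1}x_{w_0},\\
(Bx)_{v^*}=x_{v^*}-Rx_{v_l},\qquad(Bx)_{w^*}=x_{w^*}-R^2x_{w_m}.
\end{gather*}
Each row of $B$ has a zero off-diagonal entry, so this is the
decomposition (\ref{dec}). Listing parents before their children shows
that $M\in\mathcal T$. The construction takes polynomial time. We claim
that
\begin{equation}\label{gap}
\begin{aligned}
\Lambda(M)&\geq4^{-n}R^3&&\text{if the formula is satisfiable},\\
\Lambda(M)&\leq(2n+6)R^2&&\text{otherwise}.
\end{aligned}
\end{equation}
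The ratio of these two numbers exceeds $2\cdot2^{n^c}$, so the theorem
follows from (\ref{gap}) and (\ref{transfer}).

Suppose first that a satisfying assignment exists. Take the path from
$v_0$ to $v^*$ through the true literals. Take also a path from $w_0$ to
$w^*$ through indices $(j,\xi)$ with $\xi$ true. No index on either path
has a parent on the other.

Let $x'$ be supported on the first path, with $x'_{v_0}=R^2$ and
$(Bx')_k=0$ at its other indices. Define $x''$ in the same way on the
second path, with $x''_{w_0}=R$. Both vectors are nonnegative, and their
entries are divided by $4$ at each inner step. Hence $x'_{v^*}$ and
$x''_{w^*}$ are at least $4^{-n}R^3$. Choose $\alpha',\alpha''\in(0,1]$,
one of them equal to $1$, so that $x=\alpha'x'-\alpha''x''$ has
$e^Tx=0$. On the support of $x$ the entries of $Mx$ are $\alpha'$,
$-\alpha''$ and $0$. Thus $x$ is admissible, which proves the first line
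of (\ref{gap}).

Now let $x$ be admissible with $\|x\|_\infty>(2n+6)R^2$. We construct a
satisfying assignment. An inner index has at most three parents, so
(\ref{adm}) gives the following rule.
\begin{quote}
If $k$ is inner and $x_k>2$, then $x_j\geq x_k$ for some parent $j$ of
$k$. If $k$ is inner and $x_k<-2$, then $x_j\leq x_k$ for some parent
$j$ of $k$.
\end{quote}
Also $|x_{v_0}|\leq2R^2$ and $|x_{w_0}|\leq2R$. By the rule, all entries
on the two chains have modulus at most $2R^2$. Since $|e^Tx|\leq1$, it
follows that $|x_{v^*}+x_{w^*}|\leq2nR^2$. So $x_{v^*}$ and $x_{w^*}$
have opposite signs, and both have modulus greater than $6R^2$.
Replacing $x$ by $-x$ if necessary, assume $x_{v^*}>0$. Then (\ref{adm})
gives
\[x_{v_l}>4R,\qquad x_{w_m}<-4 .\]

Following the rule from $v_l$, we reach $v_0$ along entries greater than
$4R$. This path meets exactly one literal of each variable, and we
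declare these literals true. Since $x_{v_0}>0$, the rule shows that all
entries on the variable chain are at least $-2$.

Following the rule from $w_m$, we move along entries less than $-4$.
This path cannot enter the variable chain, so it ends at $w_0$. Its
entries lie in $[x_{w_0},-4)\subseteq[-2R,-4)$, and for each $j$ it
contains $w_{j-1}$ and some $(j,\xi)$. At the latter index, (\ref{adm})
gives
\[x_{\bar\xi}\leq2+4x_{(j,\xi)}-x_{w_{j-1}}<2R .\]
Hence $\bar\xi$ was not declared true, and $\xi$ satisfies the $j$th
clause. This proves the second line of (\ref{gap}).
\end{proof}

\begin{rmk}
Many bounds for these classes contain free parameters, such as a diagonal
scaling. Suppose that the parameters have polynomial length, and that
their conditions and the resulting bound can be evaluated in polynomial
time. If the best choice always came within a factor $2^{n^c}$ of
$K(M)$, it would certify unsatisfiability in (\ref{gap}). Thus even
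optimally chosen parameters do not help unless
$\mathrm{NP}=\mbox{co-NP}$.
\end{rmk}

For the absolute value equation $Ax-b=|x|$, the condition number of
\cite{ZH} is
$c_p(A)=\max_{\|d\|_\infty\leq1}\|(A-\mathrm{diag}(d))^{-1}\|_p$. It is
defined when all these matrices are nonsingular. The case $p=2$ below
contains the conjecture of \cite{ZH}, which is also recorded as open in
\cite{HM}.

\begin{cor}
For every fixed $p\in[1,\infty]$ and every positive integer $c$,
approximating $c_p(A)$ within a factor $2^{n^c}$ is NP-hard on the
matrices for which it is defined.
\end{cor}

\begin{proof}
Scale the matrix in the proof of Theorem \ref{hardMB}, constructed with
$c+1$ in place of $c$, so that $\|M\|_\infty=1/2$. Put
$A=(I+M)(I-M)^{-1}$. For $d\in[0,1]^n$,
\[(A-(2D-I))^{-1}=\tfrac12(I-M)(I-D+DM)^{-1}.\]
Thus $K(M)/4\leq c_\infty(A)\leq3K(M)/4$. The operator $p$-norm and
$\infty$-norm differ by a factor of at most $n$, so the claim follows
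from Lemma \ref{basic}(c) and (\ref{gap}).
\end{proof}

\begin{example}\label{ex}
Let $n\geq4$ be even, and let $P$ be the permutation matrix that
exchanges $2j-1$ and $2j$ for each $j$. Consider the symmetric matrices
\[M_k=\Big(n-1+\frac1k\Big)I+P,\qquad k\geq1 .\]
Here $u=e$ and $Be=e/k$, so $M_k$ is a $B$-matrix with
$\|B^{-1}\|_\infty=k$. The bounds in Theorems \ref{old1} and \ref{old2}
are obtained as upper estimates of
$(n-1)\max_d\|(I-D+DB)^{-1}\|_\infty$. They are therefore at least
$(n-1)k$, as is every bound derived in this way.

On the other hand, $\|M_k^{-1}\|_\infty=1/(n-2+1/k)$. The vector
$w=e_i/(n-1)$ is feasible in (\ref{eta}), so $\eta<2$. Theorem
\ref{main} gives
\[K(M_k)<2+\frac3{n-2}\leq3.5\]
for all $n$ and $k$. By Lemma \ref{basic}(b), the exact value is
$K(M_k)=1$. For $n=k=100$ the earlier bounds are at least $9900$, while
(\ref{bound}) gives less than $2.04$.
\end{example}

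\section{Conclusions}
The optimal error constant of a symmetric $B$-matrix is determined, up
to an absolute factor, by $\|M^{-1}\|_\infty$ and $n$ linear programs.
For general $B$-matrices a polynomial factor is attainable. Under (H1)
no constant or polylogarithmic factor is, and under (H2) a power of $n$
is necessary. For $SB$-, $B^S$-, $B$-Nekrasov and $MB$-matrices, no
polynomial-time bound comes within a factor $2^{n^c}$ unless
$\mathrm P=\mathrm{NP}$. We do not claim that the factors $47$ and
$n+3$, or the exponent $1/6$, are best possible.

\end{document}
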